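# Detecting Epidemics from Noisy Data: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Milling, Caramanis, Mannor and Shakkottai proved that one snapshot can distinguish an epidemic on a bounded-degree graph with $n$ nodes from a random sickness, even if an adversary adds $f<1$ false reports per true one. Their theorem needs $\omega(\log n)$ true reports, placed uniformly when the sickness is random. It also needs a snapshot early enough that the balls examined by their algorithm hold only a small fraction of the nodes. We give a short, self-contained proof of the full theorem, in which balls may hold up to $(1-f)n/2$ nodes. The proof computes two expectations, one over paths and one over subsets. Each error probability is then small by Markov's inequality, because $e<4$. No tree comparison, percolation theorem or quoted tail bound is used.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic Processes

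**Keywords:** epidemic process, adversarial noise, first moment method

## 1. INTRODUCTION

A health agency receives a list of people who say they are ill, or a carrier receives a list of misbehaving phones. Most real cases are missing from the list, and many entries are wrong. Is something passing from neighbor to neighbor, or did the cases arise independently of the network?

Milling, Caramanis, Mannor and Shakkottai [1] answer this with the *Median Ball Algorithm*, which looks for a small ball containing a prescribed share of the reports. Their main result, [1, Theorem 2], concerns an early snapshot of a bounded-degree graph with $\omega(\log n)$ true reports. It says that the algorithm tolerates any fixed fraction of adversarial false reports below one half. This paper reproves that result from first principles.

The key idea is that each kind of error makes an easily computed sum far larger than its mean. If an epidemic travels too far, the sum of $2^{\text{length}}$ over the paths it has crossed is too large. If a random sickness fools the algorithm, too many subsets of the true reports fit inside a ball. In both cases the mean is at most $e^{\mu}$, up to a factor $n$ in the second, while an error forces a value of at least $4^{\mu}$.

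### 1.1 Related Work

The model, the algorithm and the theorem are from [1], which builds on the study of snapshots without false positives in [2, 3]. We also keep its outline: some ball accepts an epidemic, and no ball accepts a random sickness.

The argument in [1] imports the main estimate for each half. To bound the speed, it dominates the epidemic by one on a tree of repeated nodes (see [3, Proposition 3]) and appeals to results of Benjamini and Peres [4] on trees. To handle the random sickness, it uses a balls-in-bins tail bound, stated without proof, and a union bound. Our two computations replace all of these steps.

Neither computation is a new technique. Summing over paths is standard in first-passage percolation; see Devroye et al. [5, Lemma 2]. Counting subsets of a sample underlies the proofs of Chernoff-type bounds by Chvátal [6], by Schmidt, Siegel and Srinivasan [7], and by Impagliazzo and Kabanets [8]; see Mulzer [9, Section 5.2]. Our Lemma 1 is that argument with the base of the exponential moment fixed at 2. What we observe is that this one choice suffices for both halves of the theorem, so nothing has to be optimized.

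Later work studies other tests, including hotspot counts [10] and permutation tests [11]. The problem is also pursued in [12, 13]. We have seen only the abstracts of those two works and make no comparison with their proofs.

### 1.2 Main Contributions

All results are for graphs of bounded degree. In the first two, the number of true reports is $\omega(\log n)$, they are uniformly placed under a random sickness, and the algorithm's radius is a speed bound multiplied by the elapsed time.

- **Adversarial False Positives:** We give a complete elementary proof of [1, Theorem 2], with explicit error bounds. For fixed $f<1$, balls may hold up to $(1-f)n/2$ nodes. The original allows $(1-f)n/(2(1+f))$.

- **Random False Positives:** The same count proves [1, Theorem 4]. Here $f$ is any constant, and balls hold at most $n/(2(1+f))$ nodes.

- **Mixed Infection Types:** For a fixed threshold $\alpha$ and independent reporting, the Type I result [1, Theorem 5] follows by treating secondary infections as false positives. We do not treat $\alpha\to0$, or Theorems 6 and 7 of [1].

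## 2. MODEL AND ALGORITHM

Let $G=(V,E)$ be a graph with $n$ nodes. Limits are taken as $n\to\infty$, and the time $t$ of the snapshot may depend on $n$.

**The Infection Process**

In an *epidemic*, the infection starts at a node $a$, and each edge has an independent exponential passage time of fixed rate $\eta$. Call a self-avoiding path *crossed* if its passage times sum to at most $t$. The infected set $S$ consists of the endpoints of the crossed paths from $a$, including the path of length zero. This is the usual description of the susceptible-infected model. Let $W$ be the largest distance from $a$ to a node of $S$.

In a *random sickness*, nodes are infected from outside the graph, and $S$ is uniformly distributed given its size.

**The Reporting Process**

A set $R\subseteq S$ of *true reports* is revealed, and we write $m=|R|$. Under an epidemic, $R$ may be any subset of $S$. Under a random sickness, $R$ is uniformly distributed given $m$. This holds for independent reporting, and for every correlated rule that treats the nodes symmetrically.

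The proof in [1] uses this uniformity as well, and some such assumption is needed. If only the sick nodes in one randomly placed ball were to report, the reports would be clustered under either hypothesis.

We observe a set $\bar R\supseteq R$ containing at most $fm$ further nodes, the *false positives*. In the adversarial model, they are chosen with full knowledge of the process and the algorithm. In the random model, they come from $\lfloor fm\rfloor$ independent uniform draws from $V$.

By $m=\omega(\log n)$ we mean that $m/\log n\to\infty$ in probability under each hypothesis. If nodes fall sick and report independently, it is enough to assume this of $\mathbb E m$. Indeed, under a random sickness $m$ is then binomial and Chebyshev's inequality applies, while under an epidemic we use only $\mathbb E m\to\infty$.

### 2.1 Graphs

The following two conditions are from [1].

*Definition 1.* $G$ has *limited epidemic speed* $s>0$ if there is a constant $\lambda>0$ such that, for large $n$, every source and every $t>0$,
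$$P(W>st)<e^{-\lambda t}.$$

*Definition 2.* $G$ has *limited neighborhood size*, with function $b$, if for each fixed $0<x<1$ and large $n$, every ball of radius at most $b(x)$ has fewer than $xn$ nodes.

In [1], the second definition also asks for $b$ to be concave and for the diameter to be $\Omega(\log n)$. We need neither. We take $G$ to be deterministic. For a random graph of bounded degree whose volume bound holds with probability tending to 1, one adds the exceptional probability to the Type I bounds below.

Our first count shows that Definition 1 describes exactly the graphs of bounded degree.

**THEOREM 1.** *If all degrees are at most $\bar d$, where $\bar d\ge2$, then every epidemic satisfies*
$$\mathbb E|S|\le e^{2\bar d\eta t},\qquad P(W>4\bar d\eta t)\le (e/4)^{2\bar d\eta t}. \tag{1}$$
*Hence a graph of bounded degree satisfies Definitions 1 and 2, with $s=4\bar d\eta$ and $b(x)=\log_{\bar d}(xn)-1$. Conversely, a graph satisfying Definition 1 has bounded degree.*

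PROOF. Let $Y$ be the sum of $2^{\text{length}}$ over all crossed paths from $a$. Every infected node ends such a path, so $Y\ge|S|$ and $Y\ge2^W$.

There are at most $\bar d^{\,j}$ paths of length $j$ from $a$. Each is crossed with probability at most $\eta^jt^j/j!$, since its passage times have joint density at most $\eta^j$ and must fall in a simplex of volume $t^j/j!$. Therefore
$$\mathbb EY\le\sum_{j\ge0}\frac{(2\bar d\eta t)^j}{j!}=e^{2\bar d\eta t}.$$
If $W>4\bar d\eta t$, then $Y>4^{2\bar d\eta t}$. Markov's inequality now gives (1), and with it Definition 1. Definition 2 holds because a ball of radius $\rho$ has fewer than $\bar d^{\,\rho+1}$ nodes.

For the converse, take $t=1/(2s)$ in Definition 1. The event $W\le1/2$ says that no edge at $a$ is crossed, so
$$e^{-\eta t\deg(a)}>1-e^{-\lambda t}>0.$$
This bounds $\deg(a)$ by a constant. □

Our second count deals with all the balls at once.

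**LEMMA 1.** *Suppose every ball of radius $r$ has at most $pn$ nodes, and let $R$ be a uniformly random set of $m$ nodes. The probability that some ball of radius $r$ contains at least $2pm$ nodes of $R$ is at most $n(e/4)^{pm}$.*

PROOF. Let $Z$ be the number of subsets of $R$ that fit inside a ball of radius $r$. A given set of $j\le m$ nodes lies in $R$ with probability $\prod_{i=0}^{j-1}\frac{m-i}{n-i}\le(m/n)^j$, and a larger set never does. Summing over the at most $n$ balls $B$,
$$\mathbb EZ\le\sum_B\sum_{T\subseteq B}(m/n)^{|T|}=\sum_B(1+m/n)^{|B|}\le ne^{pm}.$$
If one ball contains at least $2pm$ nodes of $R$, all their subsets are counted, so $Z\ge4^{pm}$. Apply Markov's inequality. □

### 2.2 Algorithm

The algorithm of [1] has a threshold $\alpha$ and a radius $r$. Say that a ball *accepts* if it has radius $r$ and contains at least $\alpha|\bar R|$ nodes of $\bar R$.

> **Algorithm 1: Median Ball Algorithm**
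>
> *Input:* the graph $G$ and the reports $\bar R$.
>
> *Output:* Epidemic if some ball accepts, and Random otherwise.

A Type I error is the answer Epidemic for a random sickness. A Type II error is the answer Random for an epidemic.

## 3. FALSE POSITIVES

**Adversarial False Positives:** The main theorem follows. The speed $s$ can be any constant satisfying Definition 1, and need not be the one supplied by Theorem 1.

**THEOREM 2. [Adversarial False Positives]** *Let $G$ have limited epidemic speed $s$, and fix $0\le f<1$. Suppose that $m=\omega(\log n)$, and that for large $n$ every ball of radius $st$ has at most $(1-f)n/2$ nodes. Then, for every adversary, the Median Ball Algorithm with $\alpha=1/(1+f)$ and $r=st$ is correct with probability tending to 1.*

The hypothesis in [1] is $t<b(f'/2)/s$, where $f'=(1-f)/(1+f)$. It gives balls with fewer than $f'n/2\le(1-f)n/2$ nodes, so Theorem 2 contains the original statement.

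PROOF. Since $|\bar R|\le(1+f)m$, we have
$$\alpha|\bar R|\le m\qquad\text{and}\qquad(1-\alpha)|\bar R|\le fm. \tag{2}$$

Suppose first that the infection is an epidemic. If $W\le st$, the ball around the source contains all $m$ true reports, and it accepts by (2). The Type II error is therefore at most $e^{-\lambda t}$. This tends to 0, because Theorem 1 gives $e^{2\bar d\eta t}\ge\mathbb E|S|\ge\mathbb Em\to\infty$, and so $t\to\infty$.

Suppose next that the infection is a random sickness. By (2), an accepting ball misses at most $fm$ reports. It thus contains at least $(1-f)m$ true reports, whatever the adversary did. By Lemma 1 with $p=(1-f)/2$, the Type I error given $m$ is at most
$$n\,(e/4)^{(1-f)m/2}.$$
This tends to 0 in probability because $m=\omega(\log n)$. By bounded convergence, the unconditional error also tends to 0. □

*Remark.* The theorem remains true if balls hold up to $pn$ nodes, for any fixed $p<1-f$. In Lemma 1, give each subset $T$ the weight $\theta^{|T|}$. The expected total weight is at most $ne^{\theta pm}$, while an accepting ball contributes at least $(1+\theta)^{(1-f)m}$. For small $\theta>0$ we have $(1-f)\log(1+\theta)>\theta p$. The Type I error given $m$ is then at most $ne^{-cm}$ for a constant $c>0$.

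**Random False Positives:** When the false positives are random, we apply the count to the whole observed set.

**THEOREM 3. [Random False Positives]** *Let $G$ have limited epidemic speed $s$, and fix $f>0$. Suppose that $m=\omega(\log n)$, and that for large $n$ every ball of radius $st$ has at most $n/(2(1+f))$ nodes. (This holds if $t<b\big(\frac1{2(1+f)}\big)/s$.) Then, with random false positives, the Median Ball Algorithm with $\alpha=1/(1+f)$ and $r=st$ is correct with probability tending to 1.*

PROOF. The Type II argument above did not use $f<1$, so it applies unchanged. Under a random sickness, the law of $\bar R$ is invariant under permutations of $V$, so $\bar R$ is uniform given its size. By Lemma 1 with $p=\alpha/2$, the Type I error given $|\bar R|$ is at most $n(e/4)^{\alpha|\bar R|/2}$. This tends to 0 in probability, since $|\bar R|\ge m$. □

## 4. MIXED INFECTION TYPES

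In the mixed model of [1], the two mechanisms run together. One uniformly chosen node is infected at time 0. Every other node has an independent exponential clock of rate $\gamma/n$, which infects it from outside. The *seeds* $U$ are the initial node and the nodes whose clocks have expired by time $t$.

The infection also travels along edges at rate $\eta$, which may now depend on $n$. The edge passage times are independent of $U$, and every infected node ends a crossed path from a seed. We assume that infected nodes report independently with probability $q$, and that there are no false reports.

When spreading along edges is weak, the correct answer is Random. The secondary infections are then so few that we can let an adversary place them.

**THEOREM 4.** *In this model, let $G$ have bounded degree and fix $0<\alpha\le1$. Suppose that $\eta t\to0$, that the expected number $\mu$ of reporting seeds is $\omega(\log n)$, and that every ball of radius $r$ has at most $\alpha n/4$ nodes. Then the Median Ball Algorithm returns Random with probability tending to 1.*

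PROOF. Let $R$ be the set of reporting seeds, and let $m=|R|$. By symmetry, $R$ is uniform given $m$. Also, $m$ is distributed as a sum of independent indicators, so its variance is at most $\mu$. Hence $m\ge\mu/2$ with probability tending to 1.

By (1), the crossed paths from a given seed reach at most $e^{2\bar d\eta t}-1$ other nodes in expectation. The expected number of reports outside $R$ is therefore at most $\mu(e^{2\bar d\eta t}-1)=o(\mu)$. By Markov's inequality, with probability tending to 1 there are at most $\alpha\mu/4$ of them.

When both events hold, at most $\alpha m/2$ reports lie outside $R$. An accepting ball must then contain at least $\alpha m/2$ nodes of $R$. By Lemma 1 with $p=\alpha/4$, the probability that such a ball exists and $m\ge\mu/2$ is at most $n(e/4)^{\alpha\mu/8}\to0$. □

For fixed $\alpha$ and independent reporting, this recovers [1, Theorem 5], where the expected number of reporting seeds is written $q\gamma t$. That theorem assumes, for some integer $c_1\ge1$, that $\eta t=o\big((\gamma t)^{-1/(1+c_1)}\big)$, which forces $\eta t\to0$. Its condition on the radius gives balls with fewer than $\alpha n/\bar d^{\,c_1+1}\le\alpha n/4$ nodes.
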